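# The price of monotonicity in minimax-regret tests of two Gaussian hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Testing efficacy in both a subgroup and the full population costs power for each claim. Li and Dong (2026) minimised the largest such loss, or regret, over monotone procedures in a bivariate Gaussian model with known correlation $0\le\rho<1$. We determine how far their value can be lowered when strong familywise error control is the only requirement. Fix the level and two compact ranges of positive target effects. Put $s=(1-\rho^2)^{1/2}$, and let $e_\wedge\le e_\vee$ be the two bounds on the non-target mean offsets. The monotone minimax regret has order $s$. The unrestricted minimax regret has order
$$s\min\bigl\{1,\ e_\vee+s^{1/3},\ e_\wedge+(1+\log(1/s))^{-1/2}\bigr\},$$
uniformly in the correlation and the offset bounds. As $\rho\to1$, monotonicity therefore costs an unbounded factor unless both offset bounds stay away from zero. For offset bounds of order at most $s^{1/3}$, we obtain the exact limiting constant and attain it by a nonrandomised procedure with parabolic boundaries. The lower bounds cover all randomised procedures. At every fixed correlation, dropping monotonicity gives a strict improvement.

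## 1 Introduction

A confirmatory trial with a subgroup claim and a full-population claim must share its error rate between them. Li and Dong (2026) measure the resulting loss by the shortfall in power from the marginal test of a designated claim, a criterion in the tradition of most-stringent testing (Wald, 1943). They characterise the procedure that minimises the worst shortfall among coordinatewise monotone closed tests. The restriction is natural, since stronger evidence should not cancel a rejection. We ask how much of the minimax regret is due to this restriction and how much is unavoidable.

Earlier work shows that such restrictions can matter. Lehmann, Romano and Shaffer (2005) prove maximin properties of stepwise procedures under a strong form of monotonicity. Rosset et al. (2022) find optimal procedures that are not monotone. Heller, Krieger and Rosset (2023) show that monotone nonrandomised procedures must respect the marginal tests, and note that this loses power when the objective is at least one discovery. Rosenblum, Liu and Yen (2014) compute nearly optimal subgroup procedures by linear programming, with dual bounds for each instance. For the null hypothesis that at least one mean is nonpositive, Berger (1989) and Liu and Berger (1995) construct non-monotone tests that dominate the likelihood ratio test. Perlman and Wu (1999) dispute the scientific value of such tests.

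These results establish the existence of improvements or evaluate them in particular cases. To our knowledge, neither the order of the unrestricted minimax regret nor the boundedness of the gain has been determined. The question is most delicate when the correlation approaches one, as it does when the subgroup contains most of the population.

We obtain three results in the model of Li and Dong, with the level and the target effect ranges fixed. First, we find the order of the unrestricted minimax regret for all nonnegative correlations and all offset bounds. It has three regimes, and at zero offsets it is $s^{4/3}$, against $s$ for monotone procedures. Second, we find the limiting constants of both problems when $s\to0$ and the offset bounds are $O(s^{1/3})$. Third, we show that the monotone minimax value can be strictly improved in every instance.

The main construction replaces a kink in the null boundary by a parabola and estimates that parabola without bias. This idea comes from the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The conflict between bias and variance at a kink also appears in Hirano and Porter (2012). Here we show that familywise error control imposes this trade-off on every procedure with small regret, and we solve it exactly to leading order.

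Section 2 defines the classes of procedures. Section 3 states the results and describes the constructions, and Section 4 discusses their scope. The supplement contains all proofs.

## 2 Statistical formulation and classes of procedures

### 2.1 Planning states and regret

Let $(X,Y)$ be bivariate normal with mean $(\mu_S,\mu_F)$, unit variances and known correlation $0\le\rho<1$. The hypotheses are $H_j:\mu_j\le0$ for $j\in\{S,F\}$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\overline\Phi=1-\Phi$, and $P_0,E_0$ for probability and expectation at mean zero. Fix $0<\alpha<1$ and put
$$c=\Phi^{-1}(1-\alpha),\qquad s=(1-\rho^2)^{1/2},\qquad M_S=1\{X>c\},\qquad M_F=1\{Y>c\}.$$

A procedure is a pair $D=(D_S,D_F)$ of measurable functions from $\mathbb R^2$ to $[0,1]$, giving the conditional rejection probabilities. We call it *valid* if
$$E D_j\le\alpha\ \text{ whenever }\mu_j\le0,\qquad E\max(D_S,D_F)\le\alpha\ \text{ whenever }\mu_S,\mu_F\le0 .$$
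Strong familywise error control implies these inequalities. Conversely, a valid pair has strong control when both decisions use one uniform variable.

We retain the planning states of Li and Dong. Fix nonempty compact intervals $I_S,I_F\subset(0,\infty)$, and let $e_S,e_F\ge0$ be finite offset bounds. A subgroup-target state has mean $(\mu,\rho\mu+s\delta)$, with $\mu\in I_S$ and $|\delta|\le e_S$. A full-population-target state has mean $(\rho\mu+s\delta,\mu)$, with $\mu\in I_F$ and $|\delta|\le e_F$. The regret for target $j$ is
$$R_j(\mu,\delta)=\Phi(\mu-c)-ED_j,$$
and $r(D)$ is its supremum over both families. The unrestricted minimax regret is
$$v_{\rm all}=\inf\{r(D):D\text{ valid}\}.$$

### 2.2 Monotone and gated procedures

Li and Dong consider two smaller classes. Their value $v_{\rm det}$ is the infimum over valid nonrandomised procedures that are nondecreasing in both coordinates. Their value $v_{\rm ran}$ is the infimum over pairs $(\phi M_S,\phi M_F)$ with $\phi\in\mathcal U$. Here $\mathcal U$ consists of the coordinatewise nondecreasing functions with $0\le\phi\le\max(M_S,M_F)$ and $E_0\phi\le\alpha$.

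An intermediate class isolates the source of the loss. Call a valid procedure *gated* if there are functions $m_S,m_F:\mathbb R\to[0,1]$ with
$$D_S(x,y)\le m_S(x),\qquad D_F(x,y)\le m_F(y),\qquad E_0m_S(X)\le\alpha,\qquad E_0m_F(Y)\le\alpha .$$
Every valid procedure with $D_j\le M_j$ is gated. So is every valid monotone procedure, including a randomised one. To see this, take $m_S(x)=\lim_{y\to\infty}D_S(x,y)$ and let $\mu_F\to\infty$ at $\mu_S=0$, as in Heller et al. (2023). If $v_{\rm gate}$ is the infimum over gated procedures, then
$$v_{\rm all}\le v_{\rm gate}\le v_{\rm ran}\le v_{\rm det}.$$
The last inequality is Proposition 1 of Li and Dong.

Unless stated otherwise, the constants $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\alpha,I_S,I_F$.

## 3 Minimax regret without monotonicity

### 3.1 The order of the minimax regret

Put $e_\wedge=\min(e_S,e_F)$, $e_\vee=\max(e_S,e_F)$ and $L=1+\log(1/s)$.

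**Theorem 1 (Order of the minimax regret).** *Fix $\alpha,I_S,I_F$. Uniformly over $0\le\rho<1$ and $e_S,e_F\ge0$,*
$$v_{\rm all}\asymp s\min\{1,\ e_\vee+s^{1/3},\ e_\wedge+L^{-1/2}\},\qquad v_{\rm gate}\asymp v_{\rm ran}\asymp v_{\rm det}\asymp s. \tag{1}$$
*Each upper bound is achieved by a nonrandomised procedure.*

The order of the monotone value does not depend on the offsets, whereas that of the unrestricted value does. With both offset bounds zero, monotonicity costs a factor of order $s^{-1/3}$. With one bound zero and the other fixed and positive, it costs a factor of order $L^{1/2}$. Along a sequence with $s\to0$, the factor is bounded exactly when $\liminf e_\wedge>0$.

The statement about $v_{\rm gate}$ locates the cost. Neither a non-monotone intersection test nor randomised marginal tests can change the order $s$, as long as each claim must pass a level-$\alpha$ test based on its own statistic.

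### 3.2 Exact constants for small offsets

Let $w_j=\max_{\mu\in I_j}\varphi(\mu-c)$. For $\xi_S,\xi_F\ge0$, define
$$\Gamma(\xi_S,\xi_F)=\min_{\substack{k>0,\ t_S,t_F\in\mathbb R\\ 2k(t_S+t_F)=1}}\ \max_{j\in\{S,F\}}\ \max_{\mu\in I_j}\ \varphi(\mu-c)\bigl\{k(|t_j|+\xi_j)^2+\mu k^2\bigr\}. \tag{2}$$

**Theorem 2 (Limiting constants).** *Fix $\alpha,I_S,I_F$, and let $s\to0$ with $e_j/s^{1/3}\to\xi_j\in[0,\infty)$ for both $j$. Then*
$$\frac{v_{\rm all}}{s^{4/3}}\to\Gamma(\xi_S,\xi_F)\in(0,\infty),\qquad \frac{v_{\rm gate}}s,\ \frac{v_{\rm ran}}s,\ \frac{v_{\rm det}}s\to\frac{\varphi(0)\,w_Sw_F}{w_S+w_F}.$$
*The first limit is attained by the nonrandomised procedure (4) below, and the second by a step-up procedure. If $I_S=I_F=I$, then*
$$\Gamma(0,0)=\frac38\max_{\mu\in I}\,(\mu/2)^{1/3}\varphi(\mu-c). \tag{3}$$

The exponent $4/3$ has a short explanation, which the supplement makes rigorous. Let $\varphi(c)f_S(\delta)$ be the part of the level that $D_S$ leaves unused at the null mean $(0,s\delta)$, and define $f_F$ symmetrically. Small regret requires both functions to be small at zero. Error control at the origin then forces the two decisions to agree almost always. The marginal tests, however, have rejection probabilities that differ by about $\varphi(c)s\delta$ at the mean $(0,s\delta)$. Hence $f_S(\delta)-f_F(-\delta)$ is close to a linear function with slope $-s$.

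Two nonnegative functions with this difference can both be small at zero only if they bend sharply. Curvature $\kappa$ leaves an unused level of order $s^2/\kappa$. It also makes the conditional rejection probability fluctuate, at a cost in power of order $\kappa^2$. The two losses balance at $\kappa\asymp s^{2/3}$, and they give the two terms in (2).

### 3.3 The form of the procedures

Write $\rho=\cos2\omega$ with $0<\omega\le\pi/4$, and put
$$\sigma=\tan\omega=\frac{s}{1+\rho},\qquad T=\frac{X+Y}{2\cos\omega},\qquad W=\frac{Y-X}{2\sin\omega}.$$
The statistics $T$ and $W$ are independent with unit variances. Also $X/\cos\omega=T-\sigma W$ and $Y/\cos\omega=T+\sigma W$.

Choose $\kappa>0$ and real $\tau_S,\tau_F$ with $\kappa(\tau_S+\tau_F)=\sigma$. Set $\gamma=c\kappa^2+\kappa^{5/2}+\sigma^{3/2}$ and
$$\begin{aligned}D_S&=1\bigl\{X/\cos\omega>c+\gamma+\kappa[(W-\tau_S)^2-1]\bigr\},\\ D_F&=1\bigl\{Y/\cos\omega>c+\gamma+\kappa[(W+\tau_F)^2-1]\bigr\}.\end{aligned} \tag{4}$$

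**Proposition 1 (Parabolic boundaries).** *There is $\kappa_0>0$, depending only on $\alpha$, such that (4) is valid whenever $\sigma\le\kappa\le\kappa_0$. In that case, at every planning state for target $j$ with $u_j:=|\tau_j|+e_j+\mu\sigma\le2$,*
$$R_j(\mu,\delta)\le\varphi(\mu-c)\bigl\{(1+C\kappa)\kappa u_j^2+\mu\kappa^2\bigr\}+C(\kappa^{5/2}+\sigma^{3/2}).$$

The constraint on $\tau_S+\tau_F$ makes the two parabolas translates of each other in the $T$ direction. The rejection regions are therefore nested, and no further multiplicity adjustment is needed. When $\tau_S=\tau_F$ they coincide, so the procedure rejects both hypotheses or neither.

The logarithmic regime uses a different rule. Put $U=(Y-\rho X)/s$ and
$$D_S=M_S,\qquad D_F=1\Bigl\{X>c+4sb\exp\Bigl(-\frac Ub-\frac1{2b^2}\Bigr)\Bigr\}. \tag{5}$$

**Proposition 2 (An exponential boundary).** *There is $s_0>0$, depending only on $\alpha$, such that (5) is valid whenever $s\le s_0$ and $\{2/\log(1/s)\}^{1/2}\le b\le1$. Its subgroup regret is zero for every offset. If also $e_F\le b$, its full-population regret is at most $Csb$.*

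This rule tests the subgroup first. It extends a rejection to the full population unless the residual $U$ is unusually negative or $X$ is very close to $c$.

### 3.4 Strict improvement at every correlation

The preceding results describe large gains near $\rho=1$. Some gain is always available.

**Theorem 3 (Strict improvement).** *For every $\alpha,I_S,I_F$, every $0\le\rho<1$ and all finite offset bounds, $v_{\rm all}<v_{\rm ran}$. If $\mathcal U$ contains a nonrandomised minimax rule, the improving procedure can be chosen nonrandomised.*

A monotone minimax rule leaves part of its level unused at every partial null. The proof spends some of it by lowering a marginal threshold on one range of residuals. The threshold is then raised on a range of much larger residuals, which protects distant null means and is rarely visited at the planning states.

## 4 Discussion

The results separate the cost of multiplicity from the cost of monotonicity. When both non-target means are uncertain over fixed nondegenerate ranges, the procedures of Li and Dong are within a constant factor of the best valid procedure, uniformly over $0\le\rho<1$. When either range shrinks to a point and $\rho\to1$, almost all of their regret is due to the restriction.

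We present (4) and (5) as limits on what is possible, and do not recommend them for trials. They can reject a hypothesis whose marginal $p$-value exceeds $\alpha$, and a larger statistic can cancel a rejection. The objections of Perlman and Wu (1999) apply. Theorem 1 shows that departing from the marginal tests is necessary for any improvement in order.

The gain also emerges slowly. For zero offsets and a single common target effect $\mu$, Theorem 2 gives
$$\frac{v_{\rm all}}{v_{\rm det}}\sim\frac34\sqrt{2\pi}\,\Bigl(\frac{\mu s}2\Bigr)^{1/3}.$$
At $\mu=2$, the right side is below one only for $s$ below about $0.15$. We have not determined the size of the strict gain at moderate correlations, or the limiting constant of $v_{\rm all}$ for offset bounds much larger than $s^{1/3}$.

## Supplementary material

### S1 Constraints on every valid procedure

Put $\ell_t(z)=\exp(tz-t^2/2)$ and $V=(X-\rho Y)/s$. Under every mean, $X$ and $U$ are independent with unit variances, as are $Y$ and $V$. Moreover, $\operatorname{Cov}(U,V)=-\rho$. For real $\mu$ and $\delta$, the mean $(\mu,\rho\mu+s\delta)$ has likelihood ratio $\ell_\mu(X)\ell_\delta(U)$ with respect to $P_0$. Each statement below for $S$ has a counterpart for $F$, with $(Y,V)$ in place of $(X,U)$.

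Let $D$ be valid and write $r=r(D)$. Define
$$\Delta_S=M_S-D_S,\qquad a_S=\frac{E_0(\Delta_S\mid U)}{\varphi(c)},\qquad f_S(\delta)=E_0[a_S\ell_\delta(U)]=\frac{\alpha-E_{(0,s\delta)}D_S}{\varphi(c)}.$$
Validity gives $f_S(\delta)\ge0$ for every real $\delta$.

The sign of $\Delta_S$ agrees with that of $X-c$, and $\ell_\mu(c)\varphi(c)=\varphi(\mu-c)$. Hence, for $\mu>0$,
$$R_S(\mu,\delta)=\varphi(\mu-c)f_S(\delta)+E_0\bigl[|\Delta_S|\,|\ell_\mu(X)-\ell_\mu(c)|\,\ell_\delta(U)\bigr]. \tag{S1}$$
In particular, $0\le r\le1$.

Let $G_\mu(p)=\Phi(\mu+\Phi^{-1}(p))$ for $0\le p\le1$. Given $U$, the null rejection probability of $D_S$ is $\alpha-\varphi(c)a_S$. By the Neyman–Pearson lemma, its conditional power is at most $G_\mu(\alpha-\varphi(c)a_S)$. Thus
$$R_S(\mu,\delta)\ge\varphi(\mu-c)f_S(\delta)+E_0[\psi_\mu(a_S)\ell_\delta(U)], \tag{S2}$$
where
$$\psi_\mu(a)=G_\mu(\alpha)-G_\mu(\alpha-\varphi(c)a)-\varphi(\mu-c)a .$$
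The function $G_\mu$ is strictly concave, with $G_\mu'(\alpha)=\varphi(\mu-c)/\varphi(c)$ and $G_\mu''(\alpha)=-\mu\varphi(\mu-c)/\varphi(c)^2$. So $\psi_\mu$ is continuous on a compact interval and positive except at zero, and
$$\psi_\mu(a)\sim\tfrac12\mu\varphi(\mu-c)a^2\quad\text{as }a\to0. \tag{S3}$$
For each fixed $\mu$, it is therefore bounded below by a positive multiple of $a^2$.

We also need the strip probability $K(x)=P_0(c<X\le x,\ Y\le c)$. For $0<p\le\infty$, dominated convergence gives, as $s\to0$,
$$\frac{K(c+sp)}s=\int_0^p\varphi(c+st)\Phi(c\sigma-\rho t)\,dt\to\varphi(c)\int_0^p\Phi(-t)\,dt. \tag{S4}$$
In particular, $K(\infty)\sim s\varphi(c)\varphi(0)$. Since $K(\infty)$ is positive and continuous in $\rho\in[0,1)$, we have $K(\infty)\ge s/C$ throughout.

Finally, define the disagreement between the two decisions by
$$B(\delta)=E_0[|D_S-D_F|\,\ell_\delta(U)].$$

**Lemma S1 (Consequences of small regret).** *For both $j$, we have $f_j(\delta)\le Cr$ when $|\delta|\le e_j$, and*
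$$E_0a_j^2\le Cr,\qquad E_0|\Delta_j|\le Cr^{1/2},\qquad B(0)\le Cr,\qquad s^2\le Cr .$$

*Proof.* Fix $\mu\in I_S$. The bound on $f_S$ follows from (S1), and the bound on $a_S$ follows from (S2) at $\delta=0$.

For $0<t\le1$, we have $|\ell_\mu(X)-\ell_\mu(c)|\ge t/C$ when $|X-c|\ge t$. Hence (S1) gives $E_0|\Delta_S|\le t+Cr/t$. Take $t=r^{1/2}$, or let $t\downarrow0$ if $r=0$.

Since $|D_S-D_F|=2\max(D_S,D_F)-D_S-D_F$, validity at the origin gives
$$B(0)\le\varphi(c)\{f_S(0)+f_F(0)\}\le Cr .$$
Lastly,
$$2K(\infty)=E_0|M_S-M_F|\le E_0|\Delta_S|+E_0|\Delta_F|+B(0)\le Cr^{1/2},$$
which proves $s^2\le Cr$. ∎

**Lemma S2 (Relation between the unused levels).** *For $|\delta|\le1$,*
$$f_S(\delta)-f_F(-\delta)=-s\delta+\frac{E_0[(D_F-D_S)\ell_\delta(U)]}{\varphi(c)}+O(s|\delta|r^{1/4}). \tag{S5}$$
*For $|\delta|\le L^{-1/2}$,*
$$E_0\bigl[|D_S-D_F|\,|\ell_\delta(U)-1|\bigr]\le C(|\delta|L^{1/2}r+s^4). \tag{S6}$$

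*Proof.* Multiply the identity $\Delta_S-\Delta_F=(M_S-M_F)+(D_F-D_S)$ by $\ell_\delta(U)$ and take expectations. The marginal tests contribute
$$\alpha-\Phi(s\delta-c)=-\varphi(c)s\delta+O(s^2\delta^2),$$
and $s\le Cr^{1/4}$ by Lemma S1.

It remains to replace $\ell_\delta(U)$ by $\ell_{-\delta}(V)$ in the term containing $\Delta_F$. We have $E_0\Delta_F^2\le E_0|\Delta_F|\le Cr^{1/2}$ and
$$E_0\{\ell_\delta(U)-\ell_{-\delta}(V)\}^2=2\exp(\delta^2)-2\exp(\rho\delta^2)\le Cs^2\delta^2 .$$
The Cauchy–Schwarz inequality now gives (S5).

For (S6), split the expectation at $|U|=1+3L^{1/2}$. On the inner part, $|\ell_\delta(U)-1|\le C|\delta|L^{1/2}$, and we use $B(0)\le Cr$. The outer part is at most $4\overline\Phi(3L^{1/2})\le2\exp(-9L/2)\le2s^4$. ∎

### S2 Lower bounds for all procedures

**Proposition S1 (The cost of the offsets).** *Every valid procedure satisfies*
$$r\ge C^{-1}s\bigl\{\min(e_\vee,L^{-1/2})+\min(e_\wedge,1)\bigr\}.$$

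*Proof.* The claim is immediate if $r$ exceeds a positive constant. We may therefore assume that the remainder in (S5) is at most $s|\delta|/2$ in absolute value. Since $f_F\ge0$, (S5) and Lemma S1 give
$$s|\delta|\le C\{r+B(\delta)\},\qquad -\min(e_S,1)\le\delta\le0. \tag{S7}$$

First take $\delta=-\min(e_S,L^{-1/2})$. By (S6) and Lemma S1, $B(\delta)\le C(r+s^4)\le Cr$. Thus $s\min(e_S,L^{-1/2})\le Cr$. The same bound holds with $e_F$ in place of $e_S$.

Next put $b=\min(e_\wedge,1)$. Both hypotheses are true at the mean $(0,-sb)$. Taking expectations at that mean, and then using (S5),
$$\begin{aligned}B(-b)&\le2\alpha-ED_S-ED_F=2\varphi(c)f_S(-b)-E(D_F-D_S)\\&\le\varphi(c)\{f_S(-b)+f_F(b)\}+Csb\le C(r+sb).\end{aligned}$$
The identity $\ell_{-b/2}=\exp(b^2/8)(\ell_0\ell_{-b})^{1/2}$ and the Cauchy–Schwarz inequality give
$$B(-b/2)\le2\{B(0)B(-b)\}^{1/2}\le C\{r(r+sb)\}^{1/2}.$$
By (S7) at $\delta=-b/2$, we obtain $sb\le C\{r+(rsb)^{1/2}\}$. Hence $sb\le Cr$. ∎

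**Proposition S2 (The cost of curvature).** *If $s\to0$ and $e_j/s^{1/3}\to\xi_j<\infty$ for both $j$, then $\liminf v_{\rm all}/s^{4/3}\ge\Gamma(\xi_S,\xi_F)$.*

*Proof.* Put $h=s^{1/3}$. It suffices to consider a sequence of valid procedures along which $r/h^4$ has a finite limit. We may pass to subsequences. Lemma S1 gives $E_0a_j^2=O(h^4)$.

*The unused levels have quadratic limits.* For $|\delta|\le1$,
$$\ell_\delta(U)=1+\delta U+\tfrac12\delta^2(U^2-1)+\text{remainder},$$
where the remainder has $L^2(P_0)$ norm $O(|\delta|^3)$. Hence, locally uniformly in $x$,
$$h^{-4}f_S(hx)=\frac{f_S(0)}{h^4}+\frac{E_0[a_SU]}{h^3}\,x+\frac{E_0[a_S(U^2-1)]}{2h^2}\,x^2+O(h).$$
The constant coefficient is bounded by Lemma S1, and the quadratic coefficient by the Cauchy–Schwarz inequality. The inequalities $f_S(\pm h)\ge0$ then bound the linear coefficient.

Along a subsequence, $h^{-4}f_j(hx)$ therefore converges locally uniformly to a nonnegative polynomial $Q_j(x)$ of degree at most two, for both $j$.

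*The limits have the same positive curvature.* Apply (S5) and (S6) at $\delta=hx$. Since $sh=h^4$, $r\to0$ and $hL^{1/2}\to0$,
$$f_S(hx)-f_F(-hx)=-h^4x+\frac{E_0(D_F-D_S)}{\varphi(c)}+o(h^4).$$
Thus $Q_S(x)-Q_F(-x)+x$ is constant, and the two quadratic coefficients have a common value $k\ge0$.

If $k=0$, both polynomials are affine and nonnegative, hence constant, which is impossible. So $k>0$ and $Q_j(x)\ge k(x-t_j)^2$, where $t_j$ is the minimiser of $Q_j$. Comparing linear coefficients gives $2k(t_S+t_F)=1$.

*Both terms in (S2) contribute.* Fix $\mu\in I_S$. Take $\delta=-e_S$ if $t_S\ge0$, and $\delta=e_S$ otherwise. Then
$$\lim h^{-4}f_S(\delta)\ge k(|t_S|+\xi_S)^2 .$$

Let $\mathcal E=\{|a_S|\le h,\ |U|\le h^{-1/2}\}$. Chebyshev's inequality gives $P_0(\mathcal E^c)\to0$, so $E_0[(U^2-1)^2;\mathcal E^c]\to0$. Consequently,
$$E_0[a_S(U^2-1);\mathcal E]=2kh^2+o(h^2).$$
Since $E_0(U^2-1)^2=2$, it follows that $E_0[a_S^2;\mathcal E]\ge\{2k^2-o(1)\}h^4$.

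On $\mathcal E$, $\ell_\delta(U)\to1$ uniformly and (S3) applies uniformly. Elsewhere $\psi_\mu\ge0$. Hence (S2) yields
$$\liminf h^{-4}R_S(\mu,\delta)\ge\varphi(\mu-c)\bigl\{k(|t_S|+\xi_S)^2+\mu k^2\bigr\}.$$
The same argument applies to $F$ with the same $k$. Maximising over $j$ and $\mu$ gives a value at least (2). ∎

### S3 Validity and regret of the two procedures

Put $\lambda=\varphi(c)/\alpha$. Log-concavity of $\overline\Phi$ gives
$$\overline\Phi(c+z)\le\alpha\exp(-\lambda z),\qquad z\in\mathbb R. \tag{S8}$$

**Proof of Proposition 1.** Write the two rules in (4) as thresholds on $T$. The threshold for $S$ minus that for $F$ is
$$\kappa\{(W-\tau_S)^2-(W+\tau_F)^2\}+2\sigma W=\kappa(\tau_S^2-\tau_F^2).$$
This is constant, so $\max(D_S,D_F)$ is identically equal to one of the two decisions. It is therefore enough to show that $ED_j\le\alpha$ whenever $\mu_j\le0$. We treat $S$; replacing $W$ by $-W$ gives the argument for $F$.

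Let $u=EW-\tau_S$ and $Z=W-EW$. Conditioning on $W$ gives
$$ED_S=E\,\Phi\Bigl(\frac{\mu_S}{\cos\omega}-c-\zeta_u\Bigr),\qquad \zeta_u=\gamma+\kappa u^2+\kappa(Z^2-1)+(2\kappa u+\sigma)Z. \tag{S9}$$
For $|u|\le2$ and $\sigma\le\kappa\le1$,
$$E\zeta_u=\gamma+\kappa u^2,\qquad E\zeta_u^2=2\kappa^2+O(\kappa^2u^2+\kappa^4+\sigma^2),\qquad E|\zeta_u|^3=O(\kappa^3).$$
Since $\Phi'''$ is bounded, Taylor's theorem gives, uniformly over real $\nu$,
$$\begin{aligned}\Phi(\nu-c)-E\,\Phi(\nu-c-\zeta_u)&=\varphi(\nu-c)\bigl\{E\zeta_u+\tfrac12(\nu-c)E\zeta_u^2\bigr\}+O(\kappa^3)\\&=\varphi(\nu-c)\bigl\{\kappa u^2+\nu\kappa^2+\kappa^{5/2}+\sigma^{3/2}\bigr\}+O(\kappa^2u^2+\kappa^3+\sigma^2).\end{aligned} \tag{S10}$$
The constants here depend only on $\alpha$. At $\nu=0$, the right side is nonnegative once $\kappa_0$ is small. Thus $E\overline\Phi(c+\zeta_u)\le\alpha$ for $|u|\le2$.

For $|u|>2$ and small $\kappa_0$, we have $\gamma\ge-\kappa$, so
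$$\zeta_u\ge\kappa u^2/2+(2\kappa u+\sigma)Z,\qquad |2\kappa u+\sigma|\le3\kappa|u| .$$
By (S8),
$$E\overline\Phi(c+\zeta_u)\le\alpha\exp\{-\lambda\kappa u^2/2+9\lambda^2\kappa^2u^2/2\}\le\alpha,$$
provided that $9\lambda\kappa_0\le1$. For fixed $u$, (S9) is increasing in $\mu_S$. This proves validity.

At a subgroup-target state, $EW=\delta\cos\omega-\mu\sin\omega$, so $|u|\le u_S$. Also $\mu/\cos\omega\ge\mu$. The regret is therefore at most the left side of (S10) at $\nu=\mu$. This gives the stated bound, because $\varphi(\mu-c)$ is bounded below on $I_S$. ∎

**Proof of Proposition 2.** Put $\beta=1/b$, $Z=-U$ and $g=4b\,\ell_\beta(Z)$, so that $D_F=1\{X>c+sg\}$. The assumptions give $\beta\ge1$ and $\exp(\beta^2)\le s^{-1/2}$. If $Z$ has mean $\eta$, then
$$Eg=4b\exp(\beta\eta),\qquad Eg^2=(Eg)^2\exp(\beta^2).$$

Since $D_F\le D_S=M_S$, only means with $\mu_F\le0<\mu_S$ need checking. At such a mean, $\eta=(\rho\mu_S-\mu_F)/s>0$, and $\mu_S\le2s\eta$ once $\rho\ge1/2$. Independence of $X$ and $Z$ gives
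$$ED_F\le E\overline\Phi(c+sg-2s\eta).$$
Set $\eta_0=s^{-1/2}/(4\lambda)$.

Suppose that $\eta\le\eta_0$. Since $Eg\ge4\eta$, some multiple $\tilde g\le g$ of $g$ has $E\tilde g=4\eta$ and $E\tilde g^2\le16\eta^2s^{-1/2}$. Use (S8) and the inequality $\exp(-x)\le1-x+x^2/2$ for $x\ge0$. They give
$$ED_F\le\alpha\exp(2\lambda s\eta)\,E\exp(-\lambda s\tilde g)\le\alpha\exp(-2\lambda s\eta+8\lambda^2s^{3/2}\eta^2)\le\alpha .$$

Suppose that $\eta>\eta_0$. For small $s$, this implies $\eta\ge\max(24,2\beta)$. On the event $Z\ge\eta/2$,
$$g\ge4b\exp(\beta\eta/4)\ge\beta\eta^2/8\ge3\eta .$$
Therefore
$$ED_F\le\overline\Phi(c+s\eta_0)+\overline\Phi(\eta_0/2)\le\alpha\exp(-s^{1/2}/4)+\exp(-\eta_0^2/8),$$
which is at most $\alpha$ for small $s$. This proves validity.

The subgroup regret is zero because $D_S=M_S$. At a full-population-target state, $\eta=\rho\delta-s\mu\le e_F\le b$, so $Eg\le4b\exp(1)$. Thus
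$$R_F(\mu,\delta)=\Phi(\mu-c)-E\,\Phi(\rho\mu+s\delta-c-sg)\le\varphi(0)\{(1-\rho)\mu+sb+sEg\}\le Csb .$$
∎

### S4 The value of the gated and monotone problems

**Proposition S3 (Gated procedures).** *For small $s$, $v_{\rm det}\le Cs$ uniformly in the offset bounds. If $s\to0$ and $e_\vee\to0$, then $v_{\rm gate}/s$ and $v_{\rm det}/s$ both converge to $\varphi(0)w_Sw_F/(w_S+w_F)$.*

*Proof.* For the upper bounds we use the calibrated step-up procedures of Li and Dong (2026, Section S4). Put $q=w_F/(w_S+w_F)$, and choose $x_0,y_0$ with
$$K(x_0)=qK(\infty),\qquad K(y_0)=(1-q)K(\infty).$$
Let $\phi$ be the indicator of $\{x>x_0\}\cup\{y>y_0\}\cup(c,\infty)^2$. Its null probability is $\alpha+K(\infty)-K(x_0)-K(y_0)=\alpha$. Hence $(\phi M_S,\phi M_F)$ is valid, monotone and nonrandomised.

By (S4), $x_0-c$ and $y_0-c$ are $O(s)$. The subgroup regret is
$$R_S(\mu,\delta)=\int_c^{x_0}\varphi(x-\mu)\,\Phi\Bigl(\frac{c-\rho x}s-\delta\Bigr)dx,$$
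which is $O(s)$ for all $\delta$.

On the range of integration, $(c-\rho x)/s$ is bounded. If $e_S\to0$, the integral is therefore
$$\{1+o(1)\}\,\ell_\mu(c)K(x_0)=\{1+o(1)\}\,sq\varphi(0)\varphi(\mu-c),$$
uniformly over the planning states. The same calculation applies to $F$, with $1-q$ in place of $q$. This proves the upper bounds.

For the lower bound, take a sequence of gated procedures with $r=O(s)$. Since $E_0(m_j-D_j)\le\varphi(c)f_j(0)$, Lemma S1 shows that each $m_j$ converges to $1\{z>c\}$ in $L^1$ of the standard normal law. By boundedness, it also converges in $L^2$.

Validity at the origin gives
$$E_0\min\{m_S(X),m_F(Y)\}\ge E_0\min(D_S,D_F)\ge\alpha-\varphi(c)\{f_S(0)+f_F(0)\}.$$
Hence
$$E_0|m_S(X)-m_F(Y)|\le2\varphi(c)\{f_S(0)+f_F(0)\}. \tag{S11}$$

Under $P_0$, we have $E_0(\operatorname{sign}W\mid Y)=2\Phi(\sigma Y)-1$ and $E_0(\operatorname{sign}W\mid X)=1-2\Phi(\sigma X)$. With $Z$ standard normal, the left side of (S11) is thus at least
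$$E_0[\operatorname{sign}(W)\{m_F(Y)-m_S(X)\}]=E\bigl[\{m_S(Z)+m_F(Z)\}\{2\Phi(\sigma Z)-1\}\bigr].$$
Now $\{2\Phi(\sigma Z)-1\}/\sigma\to2\varphi(0)Z$ in $L^2$, $E[Z;Z>c]=\varphi(c)$, and $\sigma\sim s/2$. The last display is therefore $\{2+o(1)\}s\varphi(0)\varphi(c)$.

It follows that $f_S(0)+f_F(0)\ge\{1-o(1)\}s\varphi(0)$. By (S1), $f_j(0)\le r/w_j$, which completes the proof. ∎

### S5 Proofs of the main theorems

**Proof of Theorem 2.** The objective in (2) is continuous and positive. The constraint forces $\max(|t_S|,|t_F|)\ge1/(4k)$. The objective therefore diverges as $k\to0$ or $k\to\infty$. It also diverges as $|t_j|\to\infty$ with $k$ bounded away from zero. So the minimum is attained and positive.

Take a minimiser $(k,t_S,t_F)$, put $h=s^{1/3}$, and use (4) with
$$\kappa=kh^2,\qquad \tau_j=2\sigma t_j/h^2 .$$
Then $\kappa(\tau_S+\tau_F)=\sigma$, and $\sigma\le\kappa\le\kappa_0$ for small $s$. Also $u_j/h\to|t_j|+\xi_j$ uniformly in $\mu\in I_j$, while $\kappa^{5/2}+\sigma^{3/2}=o(h^4)$. Proposition 1 gives $r\le\{\Gamma(\xi_S,\xi_F)+o(1)\}h^4$. Proposition S2 gives the matching lower bound, and Proposition S3 gives the other limits.

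Suppose that $I_S=I_F=I$ and $\xi_S=\xi_F=0$. The best choice is then $t_S=t_F=1/(4k)$, so
$$\Gamma(0,0)=\min_{k>0}\max_{\mu\in I}\varphi(\mu-c)\Bigl(\frac1{16k}+\mu k^2\Bigr).$$
For fixed $\mu$, the minimum over $k$ is $\frac38(\mu/2)^{1/3}\varphi(\mu-c)$, attained at $k=(32\mu)^{-1/3}$. Thus $\Gamma(0,0)$ is at least the right side of (3).

Let $\mu_*$ maximise $\mu^{1/3}\varphi(\mu-c)$ on $I$, and take $k=(32\mu_*)^{-1/3}$. The function to be maximised becomes $k^2\varphi(\mu-c)(2\mu_*+\mu)$. It is log-concave, and its logarithmic derivative at $\mu_*$ equals that of $\mu^{1/3}\varphi(\mu-c)$. It is therefore also maximised on $I$ at $\mu_*$. This proves (3). ∎

**Proof of Theorem 1.** If $s$ is bounded away from zero, all the values lie between $s^2/C$ and $1$ by Lemma S1, and (1) follows. We may therefore assume that $s$ is small.

All minimax values are nondecreasing in the offset bounds. Propositions S2 and S3 at zero offsets thus give $v_{\rm all}\ge s^{4/3}/C$ and $v_{\rm gate}\ge s/C$. Adding Proposition S1,
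$$v_{\rm all}\ge C^{-1}s\bigl\{s^{1/3}+\min(e_\vee,L^{-1/2})+\min(e_\wedge,1)\bigr\}.$$
If $e_\vee\le L^{-1/2}$, the expression in braces is at least $e_\vee+s^{1/3}$. Otherwise it is at least $\min(1,e_\wedge+L^{-1/2})$. This proves the lower bounds.

Proposition S3 gives $v_{\rm det}\le Cs$. It remains to achieve each of the other two terms in the minimum when that term is small.

If $\tau=e_\vee+s^{1/3}\le1/2$, use (4) with $\tau_S=\tau_F=\tau$ and $\kappa=\sigma/(2\tau)$. For small $s$, we have $\sigma\le\kappa\le s^{2/3}\le\kappa_0$ and $u_j\le3\tau<2$. Since $\tau^3\ge s$, Proposition 1 gives
$$r\le C(s\tau+s^2/\tau^2+s^{3/2})\le Cs\tau .$$

If $e_\wedge\le1$, interchange the claims if necessary so that $e_F=e_\wedge$. Use (5) with $b=\max[e_\wedge,\{2/\log(1/s)\}^{1/2}]$. Proposition 2 gives $r\le Cs(e_\wedge+L^{-1/2})$. ∎

**Proof of Theorem 3.** Constants in this proof may depend on the whole instance. We use the following part of Li and Dong (2026, Theorems 1 and S1): the value $v_{\rm ran}$ is positive and attained in $\mathcal U$, and every minimax $\phi$ has worst regret $v_{\rm ran}$ for each of the two targets.

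Fix such a $\phi$. It is positive at some point $(x_1,y_1)$ with $x_1<c$. Otherwise $M_S\in\mathcal U$ would dominate $\phi$ almost everywhere, and would be a minimax rule with zero subgroup regret.

Put $p=\phi(x_1,y_1)>0$, and choose $z_0$ with $\rho x_1+sz_0\ge y_1$. For $z_1>z_0+1$ and $0<\varepsilon<\min(1,c-x_1)$, define
$$A^-=\{c-\varepsilon<X\le c,\ z_0<U<z_0+1\},\qquad A^+=\{c<X\le c+\varepsilon,\ z_1<U<z_1+1\}.$$
Monotonicity gives $\phi\ge p$ on both sets. Replace $\phi M_S$ by
$$D_S'=\phi\,(M_S+1_{A^-}-1_{A^+}).$$
The change in rejection probability lies between $pP(A^-)-P(A^+)$ and $P(A^-)-pP(A^+)$.

Let $X$ and $U$ have means $\mu$ and $\delta$. For $-1\le\mu\le\max I_S$, the ratio $P(A^+)/P(A^-)$ is within a constant factor, independent of $\varepsilon$, $z_1$ and $\delta$, of
$$\Lambda(\delta)=\frac{\Phi(z_1+1-\delta)-\Phi(z_1-\delta)}{\Phi(z_0+1-\delta)-\Phi(z_0-\delta)}.$$
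As $z_1\to\infty$, $\Lambda(\delta)\to0$ uniformly on $|\delta|\le e_S$. Fix $z_1$ so large that $pP(A^-)>P(A^+)$ at all subgroup-target states. By compactness, the worst subgroup regret then decreases strictly.

We next check the partial nulls $\mu_S\le0<\mu_F$, at which $\mu\le0$ and $\delta>0$. Since $\Lambda(\delta)\to\infty$ as $\delta\to\infty$, there is $\delta_0>0$, independent of $\varepsilon$, such that the change is nonpositive for $-1\le\mu\le0$ and $\delta\ge\delta_0$.

At the remaining partial nulls, $E[\phi M_S]$ is bounded away from $\alpha$. For $\mu<-1$, it is at most $\Phi(-1-c)$. On the compact set $[-1,0]\times[0,\delta_0]$, it is continuous and strictly below $\alpha$, because positive regret implies $E_0[(1-\phi)M_S]>0$. The increase is at most $P(A^-)\le\varepsilon$, so a small $\varepsilon$ preserves the level.

Construct $D_F'$ symmetrically. Then $\max(D_S',D_F')\le\phi$, and monotonicity gives $E\phi\le E_0\phi\le\alpha$ when both hypotheses are true. Hence $D'$ is valid and $r(D')<v_{\rm ran}$. It is nonrandomised whenever $\phi$ is. ∎

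## References

Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *Journal of the American Statistical Association* 84, 192–199.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Heller, R., Krieger, A. and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. *Biometrics* 79, 1908–1919.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.

Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Annals of Statistics* 33, 1084–1108.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

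Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

Liu, H. and Berger, R. L. (1995). Uniformly more powerful, one-sided tests for hypotheses about linear inequalities. *Annals of Statistics* 23, 55–72.

Perlman, M. D. and Wu, L. (1999). The emperor's new tests (with discussion). *Statistical Science* 14, 355–381.

Rosenblum, M., Liu, H. and Yen, E.-H. (2014). Optimal tests of treatment effects for the overall population and two subpopulations in randomized trials, using sparse linear programming. *Journal of the American Statistical Association* 109, 1216–1228.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society, Series B* 84, 1105–1128.

Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Transactions of the American Mathematical Society* 54, 426–482.
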